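\documentclass[11pt]{article}

\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\setlist{leftmargin=*,topsep=0.2em,itemsep=0.1em}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\NB}{N_{\!B}}

\title{A pivot proof of the regret bound for uncertainty-gated selection\\[0.3em]
\large One comparison per block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An uncertainty-gated router for block-sparse attention enlarges the top-$k$ set on the query tiles whose cutoff margin is smallest. \citet{rossi2026} bounded its regret against the best rule of the same budget, by estimating the errors before and after expansion separately and combining them in a multiplicative sandwich. We give a shorter proof that estimates neither error. We take the last kept block as a \emph{pivot} and observe that, outside one exceptional event, expansion helps exactly when the first dropped block beats the pivot. A single union bound over blocks then replaces the sandwich, and the regret bound follows under the same assumptions with a smaller error term. We also correct a rounding slip in the stated prefactor, of size less than $1/T$ for $T$ tiles, and show that the corrected prefactor is optimal.
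\end{abstract}

\section{Introduction}

Block-sparse attention saves computation by letting each tile of queries attend to only its $k$ highest-scoring key blocks. The scores are noisy estimates of relevance, so a narrow cutoff can discard a block that should have been kept. The router of \citet{rossi2026} ranks tiles by a normalised cutoff margin $\sigma$ and gives $\rho k$ blocks to the fraction $q$ with the smallest margins. Its theoretical guarantee, Proposition~1 in Appendix~D of that paper, bounds the regret of this choice under Gaussian noise.

The work in that guarantee lies in showing that the value of expanding a tile is nearly determined by its cutoff gap. The value is a difference of two error probabilities, and the original proof bounds each by summing over pairs of a kept block and a dropped block.

\textbf{This paper.} We treat the value as the probability of one event, and compare every block with the last kept block only. Suppose all blocks, except possibly the first dropped one, lie on the side of this pivot that their scores predict. Then there are just two candidates for the true top-$k$ set, and the expanded set contains both. The one remaining comparison decides whether expansion helps.

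\textbf{Contributions.}
\begin{enumerate}
    \item A self-contained proof of the regret bound (Section~\ref{sec:proof}). It needs no counting of pairs, no analysis at rank $\rho k$ and no multiplicative estimates. It gives all three branches of the bound, with a smaller error term.
    \item The optimal prefactor (Appendix~\ref{app:prefactor}). The factor $\min(q,1-q)$ must be evaluated at the fraction $\lceil qT\rceil/T$ of tiles actually expanded. For every pair $(q,T)$, either our bound implies the printed inequality or that inequality has a counterexample. This part is not used in the main proof.
\end{enumerate}

\section{Background and related work}

\subsection{Setting and policies}\label{sec:setting}

The model is that of \citet{rossi2026}. There are $T$ tiles, each with $\NB$ blocks, and two integer budgets $1\le k<\rho k\le\NB$. The score $s_{t,b}$ of block $b$ in tile $t$ is its relevance $\mu_{t,b}$ plus independent $\mathcal N(0,\tau^2)$ noise, where $\tau>0$. With a flat prior,
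\[
\mu_t\mid s_t\;\sim\;\mathcal N(s_t,\tau^2I).
\]
The scores are fixed throughout, and all probabilities refer to this posterior. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. A block that trails another by $x\ge0$ in score \emph{beats} it, that is, has the larger relevance, with probability
\[
\bar V(x)\;:=\;\Phi\bigl(-x/(\sqrt2\,\tau)\bigr).
\]
This function decreases from $\bar V(0)=\frac12$.

Number the blocks of each tile so that $s_{t,0}\ge s_{t,1}\ge\cdots$, breaking any ties arbitrarily, and let $\widehat S_m:=\{0,\dots,m-1\}$. The relevances are almost surely distinct. Let $S^*_t$ be the set of the $k$ most relevant blocks. A kept set is in error if it does not contain $S_t^*$. Since $\widehat S_k\subseteq\widehat S_{\rho k}$, expansion lowers the error probability by
\begin{equation}\label{eq:value}
V^*_t\;:=\;\mathbb P\bigl(S_t^*\not\subseteq\widehat S_k\bigr)-\mathbb P\bigl(S_t^*\not\subseteq\widehat S_{\rho k}\bigr)
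\;=\;\mathbb P\bigl(S_t^*\not\subseteq\widehat S_k,\ S_t^*\subseteq\widehat S_{\rho k}\bigr).
\end{equation}
On the last event we say that \emph{expansion helps}.

The cutoff gap, the spread and the margin of tile $t$ are
\[
g_t:=s_{t,k-1}-s_{t,k},\qquad r_t:=s_{t,0}-s_{t,k}>0,\qquad \sigma_t:=g_t/r_t .
\]
Fix $q\in(0,1]$ and put
\[
n:=\lceil qT\rceil,\qquad \kappa:=\min(n,\,T-n)/T .
\]
The router expands a set $\Pi^\sigma_q$ of $n$ tiles with the smallest $\sigma_t$. The optimal policy expands a set $\Pi_q^*$ of $n$ tiles with the largest $V_t^*$. The regret is the difference between their average error probabilities:
\[
\mathcal R_q\;=\;\frac1T\Bigl[\,\sum_{t\in\Pi_q^*}V_t^*-\sum_{t\in\Pi_q^\sigma}V_t^*\Bigr].
\]
Let $\bar r:=\frac1T\sum_t r_t$ and $\gamma_q:=\bar r\,\max_{t\in\Pi_q^\sigma}\sigma_t$. There are two assumptions, with parameters $\Delta_2\ge0$ and $0\le\beta<1$.
\begin{description}
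    \item[(A1)] $s_{t,j}-s_{t,j+1}\ge\Delta_2$ for every $t$ and every $j\ne k-1$.
    \item[(A2)] $(1-\beta)\,\bar r\le r_t\le(1+\beta)\,\bar r$ for every $t$.
\end{description}

\subsection{The known bound and its proof}\label{sec:known}

Proposition~1 of \citet{rossi2026} states that $\mathcal R_q\le\min(q,1-q)\,C_q$ under (A1) and (A2), where
\begin{gather*}
C_q:=\min\Bigl\{1,\ \frac{1+\bar\varepsilon}{2},\ w_q+\bar\varepsilon\Bigr\},
\qquad
w_q:=\sqrt2\,\frac{\beta\gamma_q}{\tau}\,\phi\Bigl(\frac{\gamma_q(1-\beta)}{\sqrt2\,\tau}\Bigr),\\
\bar\varepsilon:=\chi+(1+\chi)\,e^{-((\rho-1)k\Delta_2)^2/(4\tau^2)},
\qquad
\chi:=\sum_{m\ge1}(m+1)\,e^{-m^2\Delta_2^2/(4\tau^2)}.
\end{gather*}
Here and below, a divergent series is $+\infty$. The argument given there establishes $\mathcal R_q\le\kappa\,C_q$, and its last line replaces $\kappa$ by $\min(q,1-q)$. We return to this replacement in Remark~\ref{rem:rounding}.

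That argument is the only earlier proof we know of. It rests on the sandwich $|V_t^*-\bar V(g_t)|\le\bar\varepsilon\,\bar V(g_t)$, which is assembled from four estimates:
\begin{itemize}
    \item a lower bound on the error of $\widehat S_k$, by a case analysis of the cutoff pair;
    \item an upper bound on the same error, by a union bound over all pairs straddling the cutoff, counted according to their distance from it;
    \item an upper bound on the error of $\widehat S_{\rho k}$, by a second union bound over pairs, in terms of a second gap $G_t=s_{t,k-1}-s_{t,\rho k}$;
    \item a comparison of $\bar V(G_t)$ with $\bar V(g_t)$.
\end{itemize}
Each of the last three uses a bound on the ratio of shifted Gaussian tails. An exchange of tiles between the two policies finishes the proof, after the relative error has been converted to an additive one. We keep that exchange (Step~3), and replace the four estimates and the conversion by Steps~1 and~2.

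\subsection{Noisy selection and routing}

Finding a top set by partitioning around a pivot goes back to \citet{hoare1961}. Comparing all items with a common reference is also an established way to bound selection errors. \citet{chen2008} use a separating constant, \citet{zhang2016} use an item at the boundary, and \citet{goldberger2026} use a threshold to remove pairwise terms from a bound on expected opportunity cost. Our variation is to leave one comparison free. This turns a one-sided bound on the error into a two-sided estimate of the value of expansion.

The pair at the cutoff plays a similar role in frequentist rank verification \citep{sood2025}. For model cascades, \citet{jitkrittum2023} show that optimal routing ranks inputs by the reduction in error probability, the analogue of $V_t^*$. No result from these works is needed below.

\section{Theorem and proof}\label{sec:proof}

Step~1 estimates the value of one tile, up to the error
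\[
\delta\;:=\;2\sum_{m\ge1}\bar V(m\Delta_2).
\]
Step~2 compares $\delta$ with $\bar\varepsilon$, and Step~3 sums over tiles.

\subsection{Step 1: compare every block with the pivot}

\begin{lemma}[pivot estimate]\label{lem:pivot}
Under \textup{(A1)}, every tile satisfies $|V_t^*-\bar V(g_t)|\le\delta$.
\end{lemma}

\begin{proof}
Call block $k-1$ the pivot. Let $B$ be the event that the pivot beats some block $j<k-1$ or is beaten by some block $j>k$. For $m\ge1$, the blocks $k-1-m$ and $k+m$, when they exist, differ from the pivot in score by at least $m\Delta_2$. A union bound gives $\mathbb P(B)\le\delta$.

Outside $B$, the blocks that beat the pivot are $0,\dots,k-2$ and possibly $k$. Hence
\[
S_t^*=\widehat S_{k-1}\cup\{k\}\quad\text{if block $k$ beats the pivot},\qquad S_t^*=\widehat S_k\quad\text{otherwise}.
\]
Both sets lie in $\widehat S_{\rho k}$. So the events ``expansion helps'' and ``block $k$ beats the pivot'' agree outside $B$. Their probabilities, $V_t^*$ and $\bar V(g_t)$, therefore differ by at most $\mathbb P(B)$.
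\end{proof}

\subsection{Step 2: compare the constants}

For $x\ge0$, integrating $\phi(x+u)\le e^{-x^2/2}\phi(u)$ over $u\ge0$ gives the standard bound $\Phi(-x)\le\frac12e^{-x^2/2}$. Thus
\begin{equation}\label{eq:constants}
2\delta\;\le\;\sum_{m\ge1}2\,e^{-m^2\Delta_2^2/(4\tau^2)}\;\le\;\chi\;\le\;\bar\varepsilon .
\end{equation}

\subsection{Step 3: exchange tiles}

\begin{proposition}[regret of the router]\label{prop:main}
Under \textup{(A1)} and \textup{(A2)}, for every $T\ge1$ and $q\in(0,1]$,
\begin{equation}\label{eq:main}
\mathcal R_q\;\le\;\kappa\,\min\Bigl\{1,\ \frac12+\delta,\ w_q+2\delta\Bigr\}\;\le\;\kappa\,C_q .
\end{equation}
\end{proposition}

\begin{proof}
Both policies expand $n$ of the $T$ tiles. So $\Pi_q^*$ is obtained from $\Pi_q^\sigma$ by at most $\min(n,T-n)=\kappa T$ swaps, each replacing some $t'\in\Pi_q^\sigma$ by some $t\notin\Pi_q^\sigma$. It suffices to bound the gain $V_t^*-V_{t'}^*$ of one swap.

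By \eqref{eq:value} and Lemma~\ref{lem:pivot}, the gain is at most $V_t^*\le\min\{1,\frac12+\delta\}$. Next, $\sigma_{t'}\le\gamma_q/\bar r\le\sigma_t$, so (A2) gives $g_t\ge\gamma_q(1-\beta)$ and $g_{t'}\le\gamma_q(1+\beta)$. By the lemma again,
\[
V_t^*-V_{t'}^*\;\le\;\bar V\bigl(\gamma_q(1-\beta)\bigr)-\bar V\bigl(\gamma_q(1+\beta)\bigr)+2\delta\;\le\;w_q+2\delta .
\]
The last step is the mean value theorem: the interval has length $2\beta\gamma_q$, and $|\bar V'(x)|=\phi\bigl(x/(\sqrt2\,\tau)\bigr)/(\sqrt2\,\tau)$ is largest at its left end. This proves the first inequality in \eqref{eq:main}. The second follows from \eqref{eq:constants}.
\end{proof}

\begin{remark}[rounding]\label{rem:rounding}
We always have $\kappa\le1-q$ and $\kappa<q+1/T$. If $\kappa\le q$, then \eqref{eq:main} gives the inequality exactly as printed,
\[
\mathcal R_q\le\min(q,1-q)\,C_q .
\]
This includes every case with $qT$ an integer or $q\ge\frac12$. If $\kappa>q$, the printed inequality is false, by Proposition~\ref{prop:sharp} with $c=q$. Proposition~\ref{prop:main} thus proves the printed statement for all $(q,T)$ for which it is true, and gives the best possible prefactor for the others.
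\end{remark}

\begin{remark}[other noise laws]
Lemma~\ref{lem:pivot} uses no special property of the Gaussian. Suppose the noise variables are i.i.d.\ with any density, and let $F(x):=\mathbb P(\eta-\eta'>x)$ for two independent copies $\eta,\eta'$. Under the flat prior, a block trailing another by $x$ beats it with probability $F(x)$. Steps~1 and~3, stopped before the mean value theorem, give
\[
\mathcal R_q\;\le\;\kappa\Bigl[F\bigl(\gamma_q(1-\beta)\bigr)-F\bigl(\gamma_q(1+\beta)\bigr)+4\sum_{m\ge1}F(m\Delta_2)\Bigr].
\]
An upper tail bound suffices to control the series. By contrast, \citet[Remark~2]{rossi2026} notes that extending the sandwich to sub-Gaussian noise requires tail bounds from both sides.
\end{remark}

\subsection{Limitations}

\begin{enumerate}
    \item \textbf{Additive error.} Lemma~\ref{lem:pivot} does not imply the multiplicative sandwich, which is more precise when $\bar V(g_t)$ is very small. The regret bound does not use that precision.
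    \item \textbf{Scope of the model.} Like the original bound, \eqref{eq:main} concerns top-$k$ identification for a single head and says nothing directly about attention outputs. It also reduces to $\mathcal R_q\le\kappa$ when $\Delta_2\ll\tau$, the regime reported in the measurements of \citet{rossi2026}.
\end{enumerate}

\section*{Conclusion}

Unless a block outside the cutoff pair crosses the pivot, expansion helps exactly when the cutoff pair is inverted. This fact, one union bound and an exchange of tiles prove the regret bound for the $\sigma$-quantile router. The only property of the expanded set that the proof uses is that it contains the top $k+1$ blocks, which is why the error term no longer depends on $\rho$.

\appendix

\section{The prefactor cannot be lowered}\label{app:prefactor}

This appendix supplies the counterexamples for Remark~\ref{rem:rounding}. We take $k\ge2$, since for $k=1$ every margin equals $1$ and the router's choice is arbitrary.

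\begin{proposition}[optimality of $\kappa$]\label{prop:sharp}
Fix $T,q,k,\rho,\NB,\tau$ as in Section~\ref{sec:setting}, with $k\ge2$, and let $0\le c<\kappa$. There are parameters $\Delta_2,\beta$ and scores satisfying \textup{(A1)} and \textup{(A2)} for which $\Pi_q^\sigma$ is unique and $\mathcal R_q>c\,C_q$.
\end{proposition}

\begin{proof}
\emph{Construction.} Rescale so that $\sqrt2\,\tau=1$. Take $\beta\in(0,1)$, $L>2$ and a set $E$ of $n$ tiles. Give $\kappa T$ tiles in $E$ the spread $r_t=L(1+\beta)$, and call them \emph{wide}. Give $\kappa T$ tiles outside $E$ the spread $L(1-\beta)$, and call them \emph{narrow}. Give all other tiles the spread $L$. Set
\[
g_t=r_t/L\quad(t\in E),\qquad g_t=r_t/(L-1)\quad(t\notin E).
\]
These values are realised by scores with cutoff spacing $g_t$ and all other spacings equal to $(r_t-g_t)/(k-1)>0$. Then $\bar r=L$, (A2) holds, $\Pi_q^\sigma=E$ and $\gamma_q=1$. Let $\Delta_2:=\min_t(r_t-g_t)/(k-1)$, so that (A1) holds. As $L\to\infty$ we have $\Delta_2\to\infty$, and hence $\delta,\bar\varepsilon\to0$.

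\emph{Regret.} Swapping the wide tiles for the narrow ones gives a policy with the same budget. By Lemma~\ref{lem:pivot},
\[
\liminf_{L\to\infty}\mathcal R_q\;\ge\;\kappa\bigl[\bar V(1-\beta)-\bar V(1+\beta)\bigr]\;\ge\;2\kappa\beta\,\phi(1+\beta).
\]
On the other hand, $0<C_q\le w_q+\bar\varepsilon\to2\beta\,\phi(1-\beta)$. Therefore
\[
\liminf_{L\to\infty}\frac{\mathcal R_q}{C_q}\;\ge\;\kappa\,\frac{\phi(1+\beta)}{\phi(1-\beta)}\;=\;\kappa\,e^{-2\beta}.
\]
Choose $\beta$ so that $\kappa e^{-2\beta}>c$, and then take $L$ large.
\end{proof}

\end{document}
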